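# The Complexity of Solving the Likelihood Equations in Gaussian Graphical Models for Marginal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian graphical models for marginal independence, or covariance graph models, are fitted by iterative algorithms that aim for some solution of the likelihood equations. We determine the complexity of this task on trees. Computing an approximate solution is complete for CLS, the class of problems solved by gradient descent, and computing an approximate local maximum is complete for PLS. Both lower bounds hold for trees of diameter four, persist when the covariances are required only to within $1/5$, and carry over to seemingly unrelated regressions. We also prove that the standard fitting algorithm, given a random starting value, almost surely converges to a local maximum and not to a saddle point.

## 1 INTRODUCTION

Fitting a Gaussian graphical model is usually tractable. Maximum likelihood (ML) estimation is a convex problem for an undirected graph and a series of regressions for a DAG. On trees, both have closed-form solutions. Models for marginal independence behave differently. In these *covariance graph models* a missing bi-directed edge ($\leftrightarrow$) sets a covariance to zero, and the likelihood can be multimodal already for a path on four vertices (Drton and Richardson 2004).

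Practical algorithms therefore look for some solution of the likelihood equations, not necessarily the best one. Anderson's (1973) iteration need not converge. Drton and Richardson (2003) replaced it by a cycle of regressions now called *iterative conditional fitting* (ICF), see also Chaudhuri et al. (2007). They showed that its limits are local maxima or saddle points, and suggested that rounding errors keep it away from the latter. Later work computes all solutions of small problems (Drton 2006, Sturmfels et al. 2020) or gives probabilistic guarantees when the model is true (Zwiernik et al. 2017). We know of no result on whether even one solution can always be found in polynomial time.

This article shows that it cannot, unless every problem in CLS has a polynomial-time algorithm. The obstacle applies to any method, and it remains if we ask only for the first digit of the fitted covariances. Section 2 defines the computational problems and recalls the results from complexity theory that we use. Section 3 gives upper bounds, and Section 4, the main part, gives matching lower bounds. In Section 5 we show that ICF avoids saddle points in exact arithmetic. Section 6 lists open questions.

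## 2 COVARIANCE GRAPH MODELS

### 2.1 THE LIKELIHOOD EQUATIONS

Let $G$ be a bi-directed graph on a set $V$ of $p$ vertices, and let $\mathrm{sp}(i)$ be the set of neighbors of $i$. Let $\mathbf L(G)$ be the space of symmetric matrices whose entries vanish at distinct non-adjacent vertices, and $\mathbf P(G)$ the cone of its positive definite members. The empirical covariance matrix $S$ is assumed positive definite. Maximizing the likelihood means minimizing

$$F(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),\qquad \Sigma\in\mathbf P(G). \tag{1}$$

The likelihood equations are

$$(\Sigma^{-1})_{ij}=(\Sigma^{-1}S\Sigma^{-1})_{ij}\qquad\text{for } i=j \text{ and } i\leftrightarrow j. \tag{2}$$

They state that $F'(\Sigma)[H]=0$ for all $H\in\mathbf L(G)$.

### 2.2 APPROXIMATE SOLUTIONS

Solutions of (2) are typically irrational. The difference between the two sides is a poor measure of error, since it is small for every large $\Sigma$. We use instead the Fisher norm $\|H\|_\Sigma=\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F$, as in the score test. For $0<\varepsilon\le1$, call $\Sigma\in\mathbf P(G)$ an *$\varepsilon$-solution* if

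$$|F'(\Sigma)[H]|\le\varepsilon\|H\|_\Sigma\qquad\forall H\in\mathbf L(G).$$

Call it an *$\varepsilon$-maximum* if in addition

$$F''(\Sigma)[H,H]\ge-\varepsilon\|H\|_\Sigma^2\qquad\forall H\in\mathbf L(G).$$

Both conditions can be checked by rational linear algebra. Exact solutions of (2) meet the first condition for every $\varepsilon$, and exact local maxima of the likelihood meet both. The input to our problems is $(G,S,\varepsilon)$, with rational numbers written in binary.

Let $N$ be the length of $(G,S)$. We write $O^*(\delta)$ for a quantity bounded by $2^{\mathrm{poly}(N)}\delta$, and call $\Sigma$ *moderate* if $\Sigma$ and $\Sigma^{-1}$ are $O^*(1)$. Near a moderate matrix the first three derivatives of $F$ are $O^*(1)$, and the Fisher and Frobenius norms agree up to factors $O^*(1)$.

### 2.3 SEARCH PROBLEMS

The class PLS consists of the problems solvable by possibly long runs of polynomial-time improving steps (Johnson et al. 1988). The class PPAD consists of those that reduce to finding an approximate Brouwer fixed point. The class CLS of Daskalakis and Papadimitriou (2011) equals $\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al. 2023). It contains problems that are intractable under standard cryptographic assumptions (Jawale et al. 2021). We use three known results.

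**(A)** Given a rational quadratic polynomial $q$, it is CLS-hard to find a *KKT point* in $[-1,1]^d$. This is a point with $\partial_iq(x)=0$ when $|x_i|<1$ and $x_i\partial_iq(x)\le0$ when $|x_i|=1$ (Fearnley et al. 2024, after an affine change of the box).

**(B)** Given non-negative integer weights $w_{ij}=w_{ji}$ with $w_{ii}=0$, it is PLS-hard to find a *locally maximal cut*. This is a vector $x\in\{\pm1\}^d$ with $x_i\sum_jw_{ij}x_j\le0$ for all $i$ (Schäffer and Yannakakis 1991).

**(C)** Suppose a map of a rational box into itself is computable in polynomial time and has an at most exponential Lipschitz constant. Then finding a point that it moves by at most a given $\delta$ is in PPAD (Etessami and Yannakakis 2010, Proposition 2.2).

Stationary points are also known to be hard to find for general smooth functions described by circuits (Hollender and Zampetakis 2023). Our task is to produce hardness within the fixed form (1), which has no boundary at which the constraints in (A) could act.

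## 3 UPPER BOUNDS

### 3.1 PSEUDO-VARIABLES ON A TREE

Let $\mathbf 1_v\in\mathbb R^V$ be the unit vector at $v$. Put $\langle a,b\rangle=a'Sb$ and $\|a\|^2=\langle a,a\rangle$, and write $|a|$ for the Euclidean norm. Let $\kappa$ be the condition number of $S$.

Suppose $G$ is a tree, and choose a root $o$. Eliminating leaves one at a time gives a Cholesky factorization without fill-in. Hence each $\Sigma\in\mathbf P(G)$ has a unique representation

$$\Sigma=\sum_v\lambda_va_va_v',\qquad a_o=\mathbf 1_o,\quad a_v=\mathbf 1_v+\theta_v\mathbf 1_{\mathrm{pa}(v)}\ \ (v\ne o), \tag{3}$$

and all values $\lambda_v>0$, $\theta_v\in\mathbb R$ occur. The entries are

$$\sigma_{v,\mathrm{pa}(v)}=\theta_v\lambda_v,\qquad \sigma_{vv}=\lambda_v+\sum_{u\in\mathrm{ch}(v)}\theta_u^2\lambda_u. \tag{4}$$

The basis dual to $(a_v)$ is $e_v=\mathbf 1_v-\sum_{u\in\mathrm{ch}(v)}\theta_ue_u$. These are the coefficient vectors of the pseudo-variables of Drton and Richardson (2003). Since $\Sigma^{-1}=\sum_ve_ve_v'/\lambda_v$,

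$$F=\sum_v\big(\log\lambda_v+\|e_v\|^2/\lambda_v\big). \tag{5}$$

The $\lambda_v$ are conditional variances. Thus $\lambda_v$, $1/\lambda_v$ and $\theta_v$ are $O^*(1)$ whenever $\Sigma$ is moderate.

### 3.2 THE SIZE OF A SOLUTION

We first show that approximate solutions on a tree cannot be far away. Let $\Sigma$ be an $\varepsilon$-solution with $\varepsilon\le1/(4\sqrt{p\kappa})$.

The direction $\partial\Sigma/\partial\lambda_v=a_va_v'$ has Fisher norm $1/\lambda_v$. For a child $u$ of the root, the direction $\partial\Sigma/\partial\theta_u=\lambda_u(a_ua_o'+a_oa_u')$ has Fisher norm $(2\lambda_u/\lambda_o)^{1/2}$, and $\partial F/\partial\theta_u=-2\langle e_o,e_u\rangle/\lambda_o$. Therefore

$$\big|\|e_v\|^2/\lambda_v-1\big|\le\varepsilon,\qquad |\langle e_o,e_u\rangle|\le\varepsilon(\lambda_o\lambda_u/2)^{1/2}\le\varepsilon\|e_o\|\|e_u\|.$$

The first inequality gives $\operatorname{tr}(\Sigma^{-1}S)\le2p$.

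The vectors $e_u$, $u\in\mathrm{ch}(o)$, have disjoint supports not containing $o$, so $\sum_u\theta_u^2\|e_u\|^2\le\kappa\|e_o\|^2$. Consequently

$$\|e_o\|^2=\langle e_o,\mathbf 1_o\rangle-\sum_u\theta_u\langle e_o,e_u\rangle\le\|e_o\|S_{oo}^{1/2}+\varepsilon\sqrt{p\kappa}\,\|e_o\|^2,$$

and $\|e_o\|^2\le\frac{16}9S_{oo}$. By (4), $\sigma_{oo}\le\frac43(1+\kappa)\|e_o\|^2\le5\kappa S_{oo}$. Any vertex can serve as the root, so we have proved the following.

**Proposition 1** *If $G$ is a tree and $\varepsilon\le1/(4\sqrt{p\kappa})$, then every $\varepsilon$-solution satisfies $S\preceq2p\Sigma$ and $\sigma_{ii}\le5\kappa S_{ii}$ for all $i$. In particular, it is moderate.*

### 3.3 LOCAL SEARCH

Let $G$ be any graph, and suppose $F(\Sigma)\le F(\operatorname{diag}S)+1$. The eigenvalues $t_j$ of $\Sigma^{-1}S$ then satisfy

$$\sum_j(t_j-\log t_j)\le p+1+\log\frac{\prod_iS_{ii}}{\det S}\le\mathrm{poly}(N),$$

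so $\Sigma$ is moderate.

If $\Sigma$ is not an $\varepsilon$-maximum, Gaussian elimination yields a rational $H$ violating one of the two conditions. Scale it so that $1/2\le\|H\|_F\le1$ and $F'(\Sigma)[H]\le0$. By Taylor's theorem, a step of length $\varepsilon2^{-\mathrm{poly}(N)}$ along $H$ lowers $F$ by at least $\delta=\varepsilon^32^{-\mathrm{poly}(N)}$. Rounding to a grid of mesh $\delta2^{-\mathrm{poly}(N)}$ that contains $\operatorname{diag}S$ retains half of this decrease.

Take as cost the value of $F$ computed to within $\delta/10$. Take as feasible points the positive definite grid points that cost no more than $\operatorname{diag}S$. This is a local search problem all of whose local optima are $\varepsilon$-maxima.

**Proposition 2** *For arbitrary graphs, finding an $\varepsilon$-maximum is in PLS.*

### 3.4 A FIXED POINT PROBLEM

Let $G$ be a tree again. Assign a number $\theta_{u\to v}$ to each ordered pair of adjacent vertices, and define recursively

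$$e_{u\to v}=\mathbf 1_u-\sum_{w\in\mathrm{sp}(u)\setminus\{v\}}\theta_{w\to u}e_{w\to u},\qquad \bar e_u=\mathbf 1_u-\sum_{w\in\mathrm{sp}(u)}\theta_{w\to u}e_{w\to u}.$$

For each $u$, let $J(\theta)_{w\to u}$, $w\in\mathrm{sp}(u)$, be the coefficients $t_w$ minimizing $\|\mathbf 1_u-\sum_wt_we_{w\to u}\|$.

The residual has norm at most $\|\mathbf 1_u\|$ and coordinate $-t_w$ at $w$, so $|t_w|\le\sqrt\kappa$. Hence $J$ maps a rational box of side $O^*(1)$ into itself. The vectors $e_{w\to u}$, $w\in\mathrm{sp}(u)$, have disjoint supports and each has a coordinate equal to one. The eigenvalues of their Gram matrix are therefore at least $\lambda_{\min}(S)$, and $J$ has Lipschitz constant $O^*(1)$. Thus (C) applies.

If $J$ moves $\theta$ by at most $\delta$, then $\langle\bar e_u,e_{w\to u}\rangle=O^*(\delta)$. Since $e_{u\to w}=\bar e_u+\theta_{w\to u}e_{w\to u}$, it follows that

$$\begin{aligned}\theta_{w\to u}\|e_{w\to u}\|^2&=\langle e_{u\to w},e_{w\to u}\rangle+O^*(\delta),\\ \|e_{u\to w}\|^2&=\|\bar e_u\|^2+\theta_{w\to u}^2\|e_{w\to u}\|^2+O^*(\delta).\end{aligned} \tag{6}$$

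For each root $o$, define a moderate matrix $\Sigma^{(o)}$ by (3), taking $\theta_v=\theta_{v\to\mathrm{pa}(v)}$ and $\lambda_v=\|e_v\|^2$. By (4) and (6), its entries are, up to $O^*(\delta)$,

$$\sigma_{uw}=\langle e_{u\to w},e_{w\to u}\rangle\ \ (u\leftrightarrow w),\qquad \sigma_{uu}=\|\bar e_u\|^2+\sum_{w\in\mathrm{sp}(u)}\theta_{w\to u}^2\|e_{w\to u}\|^2.$$

These expressions do not depend on $o$.

At $\Sigma^{(o)}$ the derivatives of $F$ in $\lambda_o$ and in $\theta_u$, $u\in\mathrm{ch}(o)$, are $O^*(\delta)$. So the equations (2) in row $o$ hold there up to $O^*(\delta)$. As the matrices $\Sigma^{(o)}$ differ by $O^*(\delta)$, each of them satisfies all of (2) up to $O^*(\delta)$. Choosing $\delta=\varepsilon2^{-\mathrm{poly}(N)}$ puts the problem in PPAD. Together with Proposition 2 this gives:

**Proposition 3** *For trees, finding an $\varepsilon$-solution is in CLS.*

## 4 LOWER BOUNDS

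### 4.1 THE IDEA

Our tree has a root $o$ and $m$ legs $o\leftrightarrow g_a\leftrightarrow h_a$. It also has $2m$ leaves adjacent to $o$, one *twin* for each $g_a$ and each $h_a$. Its diameter is four.

In the regression of $o$ on its pseudo-variables, the twins absorb part of the effect of the legs. By choosing $S$ we can prescribe what is left. After rescaling, (5) then approaches a polynomial

$$|\beta|^2+Q(u,u\circ\beta),$$

where $Q$ is a convex quadratic polynomial and $\circ$ is the entrywise product. An example is $(\beta-u)^2+(u\beta-u^+)^2$, which vanishes when $\beta=u$ and $u^+=u^2$.

A chain of such terms performs repeated squaring, a familiar device in algebraic complexity. Penalizing the end of the chain gives a potential that is almost flat on $(-1,1)$ and steep outside. It imitates a box constraint. Because we seek hardness for *any* solution, the main work is to show that neither the logarithms in (5) nor the chains create stationary points unrelated to the original problem.

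### 4.2 THE DATA

Let $q$ be a quadratic polynomial in $d$ variables with no constant term, scaled so that the absolute values of its coefficients sum to at most one. Let $0<\eta\le1/10$ be a rational tolerance and $l=\lceil\log_2(2/\eta)\rceil$. For $k>l$ put

$$m=d(k+1),\qquad B=\lceil C\sqrt m\,\rceil,\qquad \mu=\frac{\eta}{8B^3},\qquad \omega=(3/4)^{2^{k-l}},$$

where $C\ge4$ is an absolute constant determined in Section 4.3. Choose the least $k>l$ with

$$(2B)^{4k}\omega\le\mu\eta. \tag{7}$$

Since $\omega$ decays doubly exponentially, $k$ is polynomial in $d$ and $\log(1/\eta)$.

Index the legs by $a=(i,j)$ with $1\le i\le d$ and $0\le j\le k$. For $u\in\mathbb R^m$ write $x_i=u_{i0}$ and $u_{i,k+1}=0$, and let $u^+_{ij}=u_{i,j+1}$. Define

$$\begin{aligned}Q(u,v)&=|u|^2-2\sum_av_a+|v-u^+|^2+\mu q(x),\\ \Psi(u,\beta)&=|\beta|^2+Q(u,u\circ\beta)=|\beta-u|^2+|u\circ\beta-u^+|^2+\mu q(x).\end{aligned} \tag{8}$$

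Let $Q_1$ and $Q_2$ be the linear and quadratic parts of $Q$. From $|v|^2\le2|v-u^+|^2+2|u|^2$ and $\mu\le1/12$ we obtain

$$Q_2(u,v)\ge\tfrac14|(u,v)|^2,\qquad |Q_1(u,v)|\le3\sqrt m\,|(u,v)|. \tag{9}$$

Let $s>0$ be a small rational number with $s^2<1/(9m)$. Write $c\in\mathbb R^V$ as $(t,w,f)$, listing the coordinates of the root, the legs and the twins. Write further $w=(-u,sv)$, where $-u$ belongs to the $g_a$ and $sv$ to the $h_a$. By (9), the quadratic form

$$R(t,w)=\tfrac12\big[t^2+s^2tQ_1(u,v)+s^2Q_2(u,v)\big]$$

is positive definite. Moreover, $R(0,w)\le\frac12(1+3s^2)|w|^2\le\frac34|w|^2$. The symmetric matrix $\Gamma$ with $w'\Gamma w=|w|^2-R(0,w)$ thus satisfies $I/4\preceq\Gamma\preceq I$. We define $S$ by

$$c'Sc=R(t,w)+(f+w)'\Gamma(f+w). \tag{10}$$

This matrix is rational and positive definite, and its entries lie in $[-1,1]$. Its block on the leg vertices is the identity.

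### 4.3 FROM THE LIKELIHOOD TO THE POLYNOMIAL

In the parametrization (3), write $\theta_{g_a}=u_a$, $\theta_{h_a}=s\beta_a$ and $v=u\circ\beta$. The vector $e_o$ then has coordinates $t=1$, $w=(-u,sv)$ and $f=-\theta_{\mathrm{twins}}$. Use $z=f+w$ as a parameter in place of $\theta_{\mathrm{twins}}$. By (10),

$$\|e_{g_a}\|^2=1+s^2\beta_a^2,\qquad \|e_o\|^2=\tfrac12\big(1+s^2Q(u,v)\big)+z'\Gamma z. \tag{11}$$

The norms at the leaves are constant. On the submanifold where $z=0$ and each $\lambda$ equals the corresponding $\|e\|^2$, the function $F$ is therefore a constant plus

$$\Phi(u,\beta)=\sum_a\log(1+s^2\beta_a^2)+\log\big(1+s^2Q(u,u\circ\beta)\big).$$

Let $\Sigma$ be an $\varepsilon$-solution. We choose $\varepsilon$ after $S$, so errors $O^*(\varepsilon)$ can be made as small as we need with polynomially many bits.

By Proposition 1, all parameters and all $1/\lambda$ are $O^*(1)$. By the chain rule, the gradient of $F$ in $(\lambda,z,u,\beta)$ is $O^*(\varepsilon)$. Its $\lambda$- and $z$-components show that the point lies within $O^*(\varepsilon)$ of the submanifold. Hence $\nabla\Phi(u,\beta)=O^*(\varepsilon)$. If $\Sigma$ is an $\varepsilon$-maximum, the same argument gives $\nabla^2\Phi(u,\beta)\succeq-O^*(\varepsilon)I$, since the extra terms in the second-order chain rule are multiples of the gradient.

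We next bound $(u,\beta)$ independently of $s$. First,

$$u'\nabla_u\Phi=\frac{s^2(2Q_2+Q_1)}{1+s^2Q}.$$

For small $\varepsilon$ this gives $|2Q_2+Q_1|\le1$, and (9) yields $|(u,v)|\le7\sqrt m$. In particular $Q=O(m)$, so $1+s^2Q\ge1/2$ when $s^2m$ is small. Second,

$$\beta_a\frac{\partial\Phi}{\partial\beta_a}=s^2\left[\frac{2\beta_a^2}{1+s^2\beta_a^2}+\frac{v_a\,\partial Q/\partial v_a}{1+s^2Q}\right].$$

The last fraction is $O(m)$, and so $\beta_a^2/(1+s^2\beta_a^2)=O(m)$. When $s^2m$ is small, this forces $\beta_a^2=O(m)$. We fix the constant $C$ so that all $|u_a|$ and $|\beta_a|$ are at most $B$.

On this bounded region the first and second derivatives of $s^{-2}\Phi-\Psi$ are at most $s^2m^{O(1)}$. Also, (4) and (11) give $\sigma_{og_a}=u_a(1+s^2\beta_a^2)+O^*(\varepsilon)$. Choosing first $s$ and then $\varepsilon$, we arrive at the following statement.

**Proposition 4** *Given $q$, $\eta$ and $\zeta>0$, one can compute $S$ and $\varepsilon$ in polynomial time such that every $\varepsilon$-solution has parameters $(u,\beta)$ with*

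$$|u_a|,|\beta_a|\le B,\qquad |\sigma_{og_a}-u_a|\le\zeta,\qquad |\nabla\Psi(u,\beta)|\le\zeta.$$

*Every $\varepsilon$-maximum also satisfies $\nabla^2\Psi(u,\beta)\succeq-\zeta I$.*

### 4.4 STATIONARY POINTS OF THE POLYNOMIAL

Let $(u,\beta)$ be as in Proposition 4. Fix $i$ and drop it from the indices, so that $u_0=x_i$. Put $r_j=u_j\beta_j-u_{j+1}$.

We write $\approx$ and $\lesssim$ for relations that hold up to an additive error $B^{O(k)}\zeta$. This suffices because each argument below has $O(k)$ steps, each of which multiplies the error by $B^{O(1)}$. We take $\zeta$ so small that all these errors are below $\mu\eta/100$, which again requires only polynomially many bits.

The derivative of (8) in $\beta_j$ gives $\beta_j\approx u_j(1-r_j)$. Substituting this into the definition of $r_j$, and into the sum of the derivatives in $u_j$ and $\beta_j$, we find

$$r_j(1+u_j^2)\approx u_j^2-u_{j+1}\qquad(0\le j\le k), \tag{12}$$

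$$r_{j-1}\approx u_jr_j(2-r_j)\qquad(1\le j\le k), \tag{13}$$

$$\mu\,\partial_iq(x)\approx-2x_ir_0(2-r_0). \tag{14}$$

#### 4.4.1 Signs

We claim that for $0\le j\le k$,

$$0\lesssim r_j\lesssim1,\qquad 0\lesssim u_{j+1}\lesssim u_j^2. \tag{15}$$

For $j=k$ this follows from (12), since $u_{k+1}=0$. Suppose it holds for some $j\ge1$, and put $\gamma=r_j(2-r_j)\gtrsim0$. Combining (13) with (12) at $j-1$ gives

$$u_j\big[1+\gamma(1+u_{j-1}^2)\big]\approx u_{j-1}^2.$$

Hence $0\lesssim u_j\lesssim u_{j-1}^2$. Now $r_{j-1}\gtrsim0$ by (13), and $r_{j-1}\lesssim1$ by (12). This proves (15), and with it $r_j\lesssim r_j(2-r_j)\lesssim2r_j$.

#### 4.4.2 Outside The Box

Suppose $|x_i|\ge1+\eta$. Since $|\partial_iq(x)|\le2B$, equation (14) gives $r_0\lesssim\mu B$. Whenever $|u_j|\ge1+\eta$ and $r_j\lesssim\mu B$, equation (12) gives

$$u_{j+1}\gtrsim1+2\eta-2\mu B^3=1+\tfrac74\eta.$$

Thus $u_{j+1}\ge1+\eta$. If $j<k$, then (13) also gives $r_{j+1}\lesssim r_j\lesssim\mu B$. By induction $u_{k+1}\ge1+\eta$, which is false. Hence $|x_i|<1+\eta$.

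#### 4.4.3 At The Boundary

Suppose $u_l\ge1/4$. If $|x_i|<1-\eta$, then (15) gives $u_l\lesssim(1-\eta)^{2^l}\le e^{-2}$, a contradiction. So $|x_i|\ge1-\eta$. By (14) and (15), $\operatorname{sign}(x_i)\,\partial_iq(x)\le\eta$.

#### 4.4.4 Inside The Box

Suppose $u_l\le3/4$. By (15), $|u_k|\lesssim\omega$. Equation (12) gives $r_k\lesssim\omega$, and (13) then gives $r_j\lesssim(2B)^k\omega$ for all $j$. By (14) and (7), $|\partial_iq(x)|\le\eta$.

The chain also contributes almost no curvature in a suitable direction. Let $\xi_0=1$ and $\xi_{j+1}=(u_j+\beta_j)\xi_j$ for $j<k$, so that $|\xi_j|\le(2B)^k$. Move both $u_j$ and $\beta_j$ at speed $\xi_j$. This leaves each $\beta_j-u_j$ unchanged, and leaves $r_0,\dots,r_{k-1}$ unchanged to first order. The second derivative of $\Psi$ in this direction is

$$\mu\,\partial_i^2q+4\sum_jr_j\xi_j^2+2(u_k+\beta_k)^2\xi_k^2\ \lesssim\ \mu\,\partial_i^2q+(2B)^{4k}\omega\ \le\ \mu(\partial_i^2q+\eta).$$

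If $\nabla^2\Psi\succeq-\zeta I$, it follows that $\partial_i^2q\ge-2\eta$. We collect these findings.

**Proposition 5** *With $\zeta$ as above, the parameters of every $\varepsilon$-solution satisfy, for each $i$:*

*(a) $|x_i|\le1+\eta$.*

*(b) If $u_{il}\ge1/4$, then $|x_i|\ge1-\eta$ and $\operatorname{sign}(x_i)\,\partial_iq(x)\le\eta$.*

*(c) If $u_{il}\le3/4$, then $|\partial_iq(x)|\le\eta$. For an $\varepsilon$-maximum, this case also implies $\partial_i^2q\ge-2\eta$.*

### 4.5 COMPLETENESS

Suppose we are given numbers $\hat u_a$ within $1/5$ of the covariances $\sigma_{og_a}$ of some $\varepsilon$-solution. Then $|\hat u_a-u_a|<1/4$. We show that this is enough to solve (A), and to solve (B) if the matrix is an $\varepsilon$-maximum.

For (A), associate with each partition $\{1,\dots,d\}=I_+\cup I_-\cup I_0$ the linear program of minimizing $\tau\ge0$ over $y\in[-1,1]^d$, subject to

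$$y_i=\pm1\ \text{ and }\ \pm\partial_iq(y)\le\tau\quad(i\in I_\pm),\qquad |\partial_iq(y)|\le\tau\quad(i\in I_0).$$

By Cramer's rule we can compute in polynomial time an $\eta$ such that, for every partition, the optimal value is either zero or larger than $3\eta$. Run the construction with this $\eta$.

Put $i$ in $I_0$ if $\hat u_{il}<1/2$. Otherwise put it in $I_+$ or $I_-$ according to the sign of $\hat u_{i0}$. Let $y$ be obtained from $x$ by setting the coordinates in $I_\pm$ to $\pm1$ and truncating the others to $[-1,1]$. By Proposition 5, this moves each coordinate by at most $\eta$, and hence each $\partial_iq$ by at most $2\eta$. So $(y,3\eta)$ is feasible, and the optimal value is zero. Solving the linear program yields an exact KKT point.

For (B), let $W=d+\sum_{i<j}w_{ij}$ and take

$$q(x)=\frac1W\Big(\sum_{i<j}w_{ij}x_ix_j-\frac14|x|^2\Big),\qquad \eta=\frac1{10W}.$$

Here $\partial_i^2q=-5\eta$. At an $\varepsilon$-maximum, Proposition 5(c) therefore forces $u_{il}>3/4$ for all $i$. By (a) and (b), the signs $y_i$ of $\hat u_{i0}$ satisfy $|y_i-x_i|\le\eta$ and $y_i\partial_iq(y)\le3\eta$. This reads

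$$y_i\sum_jw_{ij}y_j\le\tfrac12+\tfrac3{10}.$$

The left side is an integer, so $y$ is a locally maximal cut.

Combining these reductions with Propositions 2 and 3 proves our main result.

**Theorem 6**

*(i) For covariance graph models on trees, finding an $\varepsilon$-solution of the likelihood equations is CLS-complete.*

*(ii) Finding an $\varepsilon$-maximum is PLS-complete, both for trees and for arbitrary graphs.*

*(iii) Both lower bounds hold for trees of diameter four and matrices $S$ with entries in $[-1,1]$. They hold even if the output need only lie entrywise within $1/5$ of an $\varepsilon$-solution or an $\varepsilon$-maximum, respectively.*

In particular, a polynomial-time algorithm that always comes within $1/5$ of some exact solution of (2), of its own choosing, would solve every problem in CLS in polynomial time.

### 4.6 SEEMINGLY UNRELATED REGRESSIONS

The same data give a lower bound for Zellner's (1962) model. Regress each $g_a$ on $h_a$, regress $o$ on the twins, and leave the covariance matrix of the $m+1$ errors unrestricted. With $S$ as the matrix of mean squares and products, ML estimation minimizes the determinant of the Gram matrix of the residuals.

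The residuals $e_{g_a}$ are orthogonal, because $S$ is the identity on the legs. The determinant therefore equals

$$\prod_a\|e_{g_a}\|^2\cdot\min_u\|e_o\|^2.$$

The minimizing $u$ is unique and depends smoothly on the regression coefficients. Thus every stationary point of this likelihood extends to a solution of (2) for our tree, and every local maximum extends to a local maximum. At such a point $z=0$, so the regression coefficient of the twin of $g_a$ is $-u_a$. Section 4.5 now applies.

**Corollary 7** *In seemingly unrelated regressions, it is CLS-hard to compute the regression coefficients of some stationary point of the likelihood to within $1/5$. For a local maximum the task is PLS-hard.*

### 4.7 REMARK ON THE DIAMETER

Diameter four is the first difficult case. Stars have a closed-form estimate. A tree of diameter three has two inner vertices $o$ and $g$, and by (5) we must minimize

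$$2\|e_g\|\|e_o\|=\min_{\tau>0}\big(\tau\|e_g\|^2+\|e_o\|^2/\tau\big).$$

For fixed $(\tau,\theta_g)$ this is a least squares problem in the coefficients of the leaves. What remains is a rational function of two variables of degree $O(p)$. It can be minimized globally in polynomial time (Basu et al. 2006).

## 5 CONVERGENCE OF ITERATIVE CONDITIONAL FITTING

Theorem 6 limits the speed of ICF but not its eventual success, which we now study for arbitrary graphs. Let $\mathbf L_i\subseteq\mathbf L(G)$ consist of the matrices supported on row and column $i$. The step of ICF at $i$ minimizes $F$ over $(\Sigma+\mathbf L_i)\cap\mathbf P(G)$. As Drton and Richardson (2003, §4.3) show, this is a normal linear regression. It has a single stationary point, a non-degenerate minimum that depends rationally on $\Sigma$. A full cycle is thus a real analytic map $T:\mathbf P(G)\to\mathbf P(G)$ that fixes every solution of (2).

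Lee et al. (2019) prove avoidance of saddle points for iterations that are local diffeomorphisms. Li et al. (2019) treat alternation between two blocks under a rank condition. The map $T$ is nowhere a local diffeomorphism, because its first step discards a row of $\Sigma$. We use instead that the ranks of its iterates stabilize.

### 5.1 LINEARIZATION

Let $\Sigma_*$ solve (2), and let $M$ be the Hessian of $F$ on $\mathbf L(G)$ at $\Sigma_*$. It is positive definite on each $\mathbf L_i$. The derivative of step $i$ sends $H$ to $H-H_i$, where $H_i\in\mathbf L_i$ and $H-H_i$ is $M$-orthogonal to $\mathbf L_i$. This lowers $M[H,H]$ by $M[H_i,H_i]$.

Hence the derivative $A$ of $T$ at $\Sigma_*$ satisfies $M-A'MA\succeq0$. Since the $\mathbf L_i$ span $\mathbf L(G)$, this form vanishes exactly on $\ker M$, which $A$ fixes pointwise. On the quotient by $\ker M$ we have

$$\Delta=M-A'MA\succ0.$$

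Evaluating $\Delta$ at a complex eigenvector shows that $A$ has no eigenvalue of modulus one on the quotient. If all its eigenvalues there have smaller modulus, then $M=\sum_j(A^j)'\Delta A^j\succ0$ on the quotient.

Call $\Sigma_*$ a *strict saddle point* if $M$ has a negative eigenvalue. We have shown that $A$ then has an eigenvalue of modulus greater than one. If instead $M\succ0$, then $A$ contracts the norm defined by $M$.

### 5.2 ORBITS THAT STAY NEAR A SADDLE POINT

The next step is the usual cone argument of stable manifold theory. At a strict saddle point, split $\mathbf L(G)=E_0\oplus E_1$ according to whether the eigenvalues of $A$ have modulus at most one or greater than one. Choose norms and numbers $1<\alpha_0<\alpha_1$ such that $A$ expands by at most $\alpha_0$ on $E_0$ and by at least $\alpha_1$ on $E_1$. Use the maximum of the two norms on $\mathbf L(G)$.

On a small open ball $U$ around $\Sigma_*$, the map $T-A$ has Lipschitz constant $\delta<(\alpha_1-\alpha_0)/2$. Suppose the difference of two points of $U$ has an $E_1$-component at least as large as its $E_0$-component. Then the same holds for their images, and the $E_1$-component grows by a factor of at least $\alpha_1-\delta>1$. Hence the set

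$$\mathcal W=\{\Sigma\mid T^j\Sigma\in U\text{ for all }j\ge0\}$$

meets each translate of $E_1$ in at most one point. By Fubini's theorem, $\mathcal W$ is a null set.

### 5.3 ORBITS THAT ARRIVE FROM ELSEWHERE

Because $T^j$ is analytic and $\mathbf P(G)$ is connected, the derivative of $T^j$ attains its maximal rank almost everywhere. These maximal ranks do not increase with $j$, so they equal some $\rho$ for all $j\ge b$. Choose an open neighborhood $U'$ of $\Sigma_*$ with $T^jU'\subseteq U$ for $0\le j\le b$.

Suppose that, for some $n$, the set $Z$ of starting values whose orbits stay in $U'$ from time $n$ on has positive measure. Choose $\Sigma_0\in Z$ at which $T^{n+b}$ has rank $\rho$, and all of whose neighborhoods meet $Z$ in positive measure.

At $\Sigma_1=T^n\Sigma_0$ the map $T^b$ has rank at least $\rho$. Since $\rho$ is maximal, the rank is constant nearby. By the constant rank theorem, $T^b$ is a submersion from some open neighborhood $O\subseteq U'$ of $\Sigma_1$ onto a $\rho$-dimensional manifold $\mathcal M$. Near $\Sigma_0$, the map $T^{n+b}$ is also a submersion into $\mathcal M$, and it sends $Z$ into $\mathcal W$.

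Submersions pull null sets back to null sets, so $\mathcal W\cap\mathcal M$ has positive $\rho$-dimensional measure. Its preimage in $O$ under $T^b$ then has positive Lebesgue measure. But this preimage lies in $\mathcal W$, by the choice of $U'$. This contradicts Section 5.2, so $Z$ is a null set. Countably many neighborhoods $U'$ cover all strict saddle points. Hence almost no orbit converges to one.

### 5.4 GENERIC DATA

The gradient of $F$ on $\mathbf L(G)$ is an affine function of $S$ with surjective linear part. By the parametric form of Sard's theorem, all solutions of (2) are non-degenerate for almost every $S$.

The iterates of ICF stay in a compact set and accumulate only at solutions (Drton and Richardson 2003, §4.5). For such $S$ they therefore have finitely many accumulation points, all fixed by $T$. The differences of successive iterates then tend to zero, so there is only one accumulation point. A non-degenerate solution that is not a strict saddle point has $M\succ0$, and convergence to it is linear by Section 5.1. This completes the proof of the following theorem.

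**Theorem 8** *Let $G$ be any bi-directed graph. For every positive definite $S$, the starting values from which ICF converges to a strict saddle point form a null set in $\mathbf P(G)$. For almost every $S$ and almost every starting value, ICF converges at a linear rate to a strict local maximum of the likelihood.*

## 6 CONCLUSION/EXTENSIONS

With a random starting value, ICF almost surely finds a local maximum without any help from rounding errors. No algorithm can always do so in polynomial time unless PLS is tractable, and settling for an arbitrary solution of the likelihood equations still leaves a CLS-hard problem. The lower bounds extend to every model class that contains bi-directed trees, including ancestral graph models, path diagrams and Anderson's linear covariance models.

These are worst-case bounds. The matrix (10) is nearly singular and far from the model, so there is no conflict with guarantees for large samples from the model. We have not determined whether hardness persists for bounded condition number, or for paths. For general graphs we have placed the problem of finding an $\varepsilon$-solution only between CLS and PLS, since the fixed point map of Section 3.4 needs a tree. Finally, Theorem 8 does not cover a fixed starting value such as the identity matrix.
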